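# Superharmonic majorants and minimax estimation of density derivatives in the GARCH-type model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao and Wei estimated the derivative of the density of $\sigma^2\in[0,1]$ in the model $S=\sigma^2Z$, where $Z$ is a product of a fixed number $\nu$ of uniform variables. We treat every known noise for which $\ln Z$ has a log-concave density, using i.i.d. data, squared $L^2$-risk and Sobolev balls of integer order $s$. For derivatives of order $1\le k<s$, the minimax risk is determined by an obstacle problem in a half-plane, up to noise-independent constants and a factor $(1+\operatorname{Var}\ln Z)\ln^2n$ in the sample size. We also obtain explicit results for $0\le k<s$. For products of uniform variables we find the order of the risk uniformly in $(n,\nu)$; it tends to zero if and only if $\ln\nu=o(\ln n)$. For Gaussian and Student innovations we find the exact asymptotic constants. For log-normal noise the risk is asymptotic to a multiple of $(\ln n)^{-3(s-k)/2}$, which is faster than the rate of Gaussian deconvolution on the whole line.

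**Keywords:** GARCH-type model; Derivative; Minimax risk; Obstacle problem; $L^2$ extension theorem

## 1 Introduction

We observe independent and identically distributed (i.i.d.) copies $S_1,\dots,S_n$ of

$$S=\sigma^2Z,$$

where the noise $Z>0$ has a known law and is independent of $\sigma^2$. The density $f$ of $\sigma^2$ is unknown and supported in $[0,1]$. The difficulty of estimating its $k$th derivative is measured by

$$R_n=\inf_{\widehat h}\sup_{f\in\Sigma}E\|\widehat h-f^{(k)}\|_2^2,$$

where $\widehat h$ is an arbitrary estimator and $\Sigma$ is a Sobolev ball of integer order $s>k$.

In 1989, Vardi [21] introduced the case of uniform $Z$. In 2013, Chesneau [6] estimated $f$ when $Z$ is a product of $\nu$ uniform variables, and Prakasa Rao [17] later estimated $f'$. In 2019, Cao and Wei [5] obtained upper bounds and a lower bound for $f'$ under $L^p$-risk. In these papers $\nu$ is fixed. Gaussian innovations, for which $Z\sim\chi_1^2$, lead to logarithmic rates [7, 20]. Other noises are treated in [1, 3] through the decay of their Mellin transform on a vertical line, in analogy with additive deconvolution [10]. Exact constants for supersmooth additive noise appear in [4, 9], and compact support is exploited in [13, 18].

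This paper asks which feature of the noise determines $R_n$. Since $\sigma^2\le1$, the Mellin transform of $f$ extends analytically to a half-plane, so information about one frequency spreads to others. We measure this effect by the least superharmonic majorant of the logarithmic signal-to-noise ratio. When $\ln Z$ has a log-concave density and $k\ge1$, this gives non-asymptotic upper and lower bounds. They match up to constants and a factor $(1+\operatorname{Var}\ln Z)\ln^2n$ in the sample size. No further assumption is made on the decay or the zeros of the Mellin transform. For $0\le k<s$, the method also gives the order of $R_n$ for the noise of [5] uniformly in $\nu$, and exact asymptotics for gamma, squared Student and log-normal noise. To our knowledge these results are new, apart from the rate for fixed $\nu$ and the logarithmic order for gamma-type noise.

Several ideas come from elsewhere. Newman [15] described Müntz approximation by the size of a Blaschke product on a vertical line, and our index is a statistical analogue of his. The upper bound combines the classical two-constants argument with regularization as in optimal recovery [14]. The lower bound combines Assouad's method [19] with the Ohsawa–Takegoshi theorem [16], in the sharp form of Błocki [2] and Guan and Zhou [11].

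Section 2 defines the ball and the estimator, and Sect. 3 states the theorems. Section 4 contains the lemmas used for their proofs in Sect. 5.

## 2 Sobolev ball and estimators

Fix integers $0\le k<s$, and put $r=s-k$ and $b=s+\frac12$. Unless stated otherwise, the positive constants $c,C$ depend only on $s$ and the radius $M$ below. We write $A\asymp B$ for $cB\le A\le CB$, and $A\sim B$ for $A/B\to1$.

### 2.1 Sobolev ball

Let $\mathcal W$ be the space of complex functions $g\in W_2^s(0,\infty)$ that vanish on $[1,\infty)$. No condition is imposed at the origin. Taylor's formula at $1$ gives $\|g\|_\infty\le\|g^{(s)}\|_2$. Define

$$\Sigma=\Big\{f\in\mathcal W: f\ge0,\ \int f=1,\ \|f^{(s)}\|_2\le M\Big\},\qquad \Delta=M^2-(2s+1)(s!)^2 .$$

We assume $\Delta>0$, since otherwise $\Sigma$ has at most one element.

Throughout, $a=\operatorname{Re}z$, $dA$ is area measure, and

$$d(z)=a+b,\qquad \Pi=\{d>0\},\qquad z_t=-k-\tfrac12+it,$$

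$$P(z)=\prod_{j=1}^s(z+j),\qquad m(t)=\prod_{j=1}^{r}\big|j-\tfrac12+it\big|^{-1}.$$

Thus $d(z_t)=r$, $m(t)\le|t|^{-r}$ and $m(t)\asymp(1+|t|)^{-r}$. Let $\mathcal H$ be the Hardy space of $\Pi$, with $\|G\|^2=\frac1{2\pi}\int|G(-b+it)|^2dt$. It satisfies $|G(z)|^2\le\|G\|^2/(2d(z))$. Put $\mathcal H_0=\{G\in\mathcal H:G(0)=0\}$. The *transform* of $g\in\mathcal W$ is denoted by the corresponding capital letter:

$$G(z)=(-1)^s\int_0^1x^{z+s}g^{(s)}(x)\,dx .$$

The substitution $x=e^{-u}$, the Paley–Wiener theorem and integration by parts give the following lemma.

**Lemma 2.1** *The map $g\mapsto G$ is a bijection of $\mathcal W$ onto $\mathcal H$, with $\|G\|=\|g^{(s)}\|_2$. Moreover,*

$$G(z)=P(z)\int_0^1x^zg(x)\,dx\quad(a>-1),\qquad\Big|\int_0^1x^{-1/2+it}g^{(k)}(x)\,dx\Big|=m(t)|G(z_t)|.$$

*In particular, $\|g^{(k)}\|_2^2=\frac1{2\pi}\int m(t)^2|G(z_t)|^2dt$.*

The density

$$f_0(x)=s(2s+1)\int_x^1(y-x)^{s-1}y^s\,dy$$

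is positive and decreasing on $[0,1)$. Its transform $F_0(z)=s!(2s+1)/(z+2b)$ is a multiple of the reproducing kernel at $0$, so it is orthogonal to $\mathcal H_0$. Hence $\Sigma$ consists of the nonnegative functions $f_0+g$ with $G\in\mathcal H_0$ and $\|G\|^2\le\Delta$.

### 2.2 Superharmonic majorants

The Green function $L(z,w)=\ln\big|\frac{z+\bar w+2b}{z-w}\big|$ of $\Pi$ satisfies

$$\frac{2d(z)d(w)}{|z+\bar w+2b|^2}\le L(z,w)\le\frac{2d(z)d(w)}{|z-w|^2}.\tag{1}$$

Let $W\ge0$ be continuous with compact support in $\Pi$. It has a least superharmonic majorant $V$, which is continuous and is harmonic outside the compact *contact set* $\mathcal C=\{V=W>0\}$ [8, Sect. 2.2]. Let $B$ be planar Brownian motion and $\tau$ its exit time from $\Pi\setminus\mathcal C$. Set $W=0$ on $\partial\Pi$.

**Lemma 2.2**

(i) *$V(z)=E_zW(B_\tau)$.*

(ii) *The limit $\operatorname{cap}(W)=\lim_{x\to+\infty}xV(x)$ exists. It is monotone, subadditive and positively homogeneous in $W$. If $W$ vanishes outside $\{|z+b|\le\varrho\}$, then*

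$$\frac{\operatorname{cap}(W)\,d(z)}{(|z+b|+\varrho)^2}\le V(z)\le\frac{\operatorname{cap}(W)\,d(z)}{(|z+b|-\varrho)^2},\tag{2}$$

*where the upper bound requires $|z+b|>\varrho$.*

(iii) *For each $A\ge0$ there is an integrable real random variable $Y_A$ with full support, whose law depends only on $A,s,k$, such that*

$$V(z_t)\ge\frac r{A+b}\,E\,V(A+it+iY_A).\tag{3}$$

*Proof* A multiple of $L(\cdot,0)$ majorizes $W$, so $V$ vanishes on $\partial\Pi$ and at infinity. Optional stopping gives (i). By the Riesz theorem, $V=\int L(\cdot,w)\,\pi_W(dw)$ for a finite measure $\pi_W$ on $\mathcal C$. Then (1) gives $\operatorname{cap}(W)=2\int d(w)\,\pi_W(dw)$ and (2). The other properties in (ii) hold for $W\mapsto V$ itself. For (iii), stop $B$ when it leaves the strip $-b<a<A$. It exits on the right with probability $r/(A+b)$, and $Y_A$ is its vertical displacement conditional on that event. □

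Let $\varphi(z)=EZ^z$, and assume that $I=\{\theta\in\mathbb R:EZ^\theta<\infty\}$ is open. This holds if $\ln Z$ has a log-concave density, because integrable log-concave functions have exponential tails. Define

$$J(z)=\frac{(1+2a)\,|\varphi(z)|^2}{\varphi(2a)\,|P(z)|^2}\qquad\text{if }a>-\tfrac12\text{ and }2a\in I,$$

and $J(z)=0$ otherwise. Since $\varphi$ blows up at the finite endpoints of $I$, the function $J$ is continuous. Since $|\varphi(z)|^2\le\varphi(2a)$, it vanishes at infinity.

For $N\ge0$, let $V_N$ be the least superharmonic majorant of

$$W_N=\tfrac12\ln\max\{NJ,1\}.$$

Our index is

$$\varepsilon(x)=\inf\Big\{\sup_{j\in\mathbb Z}\int_j^{j+1}\rho_{N_j}(t)\,dt:\ N_j\ge0,\ \sum_jN_j\le x\Big\},\qquad\rho_N(t)=m(t)^2e^{-2V_N(z_t)} .$$

It corresponds to the best allocation of a budget $x$ among unit frequency bands. For $\lambda\ge1$ we have $V_N\le V_{\lambda N}\le V_N+\frac12\ln\lambda$, and $V_N=0$ for small $N$. Hence $\rho_N$ is continuous and nonincreasing in $N$, and

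$$\varepsilon(x)/\lambda\le\varepsilon(\lambda x)\le\varepsilon(x).\tag{4}$$

### 2.3 Estimators

Where $J(z)>0$, the statistic

$$\widehat F(z)=\frac{P(z)}{n\varphi(z)}\sum_{i=1}^nS_i^z$$

is unbiased for $F(z)$. As $f\le M$ on $\Sigma$,

$$J(z)\,E|\widehat F(z)-F(z)|^2\le M/n.\tag{5}$$

Fix $N_j\ge0$ with $\sum_jN_j<\infty$, and put $\rho=\rho_{N_j}$ on $[j,j+1)$. Let $\omega_{N,t}$ be the law of $B_\tau$ for the obstacle $W_N$, started at $z_t$ and restricted to the contact set. With $p_r(t)=r/(\pi(r^2+t^2))$, set

$$\gamma=\|p_r*\rho\|_\infty,\qquad\omega=\frac1{2\pi}\sum_jN_j\int_j^{j+1}\rho(t)\,\omega_{N_j,t}\,dt .$$

The estimator is

$$\widehat f=f_0+\operatorname{Re}\widehat g,\qquad\widehat G=\operatorname*{argmin}_{G\in\mathcal H_0}\Big\{\gamma\|G\|^2+\int|F_0+G-\widehat F|^2J\,d\omega\Big\}.\tag{6}$$

The objective is almost surely finite by (5). It is a coercive quadratic functional, so the minimizer exists and is unique.

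## 3 Results

We begin with two bounds that hold at each sample size.

**Theorem 3.1** *Suppose that $I$ is open and $0\le k<s$. Then the estimator (6) satisfies*

$$\sup_{f\in\Sigma}E\|\widehat f^{(k)}-f^{(k)}\|_2^2\le\gamma\Delta+\frac M{2\pi n}\sum_jN_j\int_j^{j+1}\rho(t)\,dt .$$

*In particular, $R_n\le C\varepsilon(n)$.*

Put $\Theta_n=(1+\operatorname{Var}\ln Z)\ln^2n$.

**Theorem 3.2** *Suppose that $\ln Z$ has a log-concave density, $1\le k<s$ and $n\ge3$. Then*

$$c\,\varepsilon(n\Theta_n)\le R_n\le C\,\varepsilon(n),$$

*where $c$ and $C$ depend only on $s$ and $M$.*

*Remark 1* The assumption holds for uniform, gamma, Weibull, log-normal and squared Student variables, and it is preserved by independent products. The noise may depend on $n$. By (4), the two bounds differ by a factor of at most $C\Theta_n$. They have the same order whenever $\varepsilon(n\Theta_n)$ and $\varepsilon(n)$ do.

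The remaining theorems hold for all $0\le k<s$. The first gives an exact formula when the obstacle has small support.

**Theorem 3.3** *Let $\ln Z$ have a log-concave density, possibly depending on $n$. Suppose that $\kappa_n\to\infty$ and that $\operatorname{cap}(W_N)\sim\kappa_n$ for both $N=n/\kappa_n$ and $N=n\Theta_n$. Suppose also that $W_{n\Theta_n}$ vanishes outside $\{|z+b|\le\varrho_n\}$, where $\varrho_n^2\ln\kappa_n=o(\kappa_n)$. Then*

$$R_n\sim\Delta\,(2e\kappa_n)^{-r}.$$

For the noise of [5], define

$$K=\begin{cases}\nu\,n^{2/(2s+2\nu+1)},&\nu\le\ln n,\\[1mm]1+\dfrac{\ln n}{\ln(e\nu/\ln n)},&\nu>\ln n.\end{cases}$$

For $\alpha>0$, let $W^{(\alpha)}(z)=\frac12\big(1+\alpha\ln\frac{1+2a}{|1+z|^2}\big)_+$ if $a>-\frac12$, and $W^{(\alpha)}(z)=0$ otherwise.

**Theorem 3.4** *Let $Z=U_1\cdots U_\nu$, with independent standard uniform factors. Then*

$$R_n\asymp K^{-r}\qquad\text{uniformly in }n\ge3\text{ and }\nu\ge1 .$$

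*Moreover, the following hold as $n\to\infty$.*

(i) *If $\nu\to\infty$ and $\nu=o(\ln n)$, then $R_n\sim\Delta(2K)^{-r}$.*

(ii) *If $\nu/\ln n\to\alpha\in(0,\infty)$, then $R_n\sim\Delta\big(2e\operatorname{cap}(W^{(\alpha)})\ln n\big)^{-r}$.*

(iii) *If $\nu/\ln n\to\infty$ and $\ln\nu=o(\ln n)$, then $R_n\sim\Delta\big(2e(2s+1)K\big)^{-r}$.*

*Part* (iii) *also holds for i.i.d. factors with any fixed law such that $\ln U_1$ has a log-concave density.*

*Remark 2* For uniform factors, $R_n\to0$ if and only if $\ln\nu=o(\ln n)$. For fixed $\nu$ and $k=1$, the exponent is that of [5, 17], whose smoothness index is our $s-1$. We do not use their assumption that the density of $S$ is bounded. That assumption fails for $\nu\ge2$, since $\int_x^1\ln^{\nu-1}(y/x)f(y)y^{-1}dy\to\infty$ as $x\downarrow0$.

Let $c_*$ be the supremum of $\operatorname{cap}(W)$ over continuous $W$ with compact support in $\Pi$ and $0\le W(z)\le\frac12(1-|z+b|^2)_+$. By translation, $c_*$ is an absolute constant. We shall see that $0<c_*\le2/\pi$.

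**Theorem 3.5** *Let the law of $Z$ be fixed.*

(i) *If $\ln Z$ is normal with standard deviation $\varsigma>0$, then*
$$R_n\sim\Delta\Big(\frac{\varsigma}{2ec_*}\Big)^r(\ln n)^{-3r/2}.$$

(ii) *If $Z$ has a gamma law, in particular if $Z\sim\chi_1^2$, then*
$$R_n\sim\Delta\Big(\frac{2\pi}{3\sqrt3\,\ln n}\Big)^{2r}.$$

(iii) *If $Z$ is a positive multiple of a squared Student variable, then*
$$R_n\sim\Delta\Big(\frac{4\pi}{3\sqrt3\,\ln n}\Big)^{2r}.$$

*Remark 3* In case (i), $nJ\ge1$ only at frequencies $O(\sqrt{\ln n})$. This suggests the rate $(\ln n)^{-r}$ of Gaussian deconvolution on the whole line [10]. The theorem shows that the true resolution on $\Sigma$ is $(\ln n)^{-3/4}$ rather than $(\ln n)^{-1/2}$.

*Remark 4* The estimator uses $s$ and the endpoint $1$. We make no claim about adaptation, $L^p$-risk with $p\ne2$, or dependent observations. For $k=0$ the general lower bound of Theorem 3.2 is not proved here, although Theorems 3.3–3.5 include that case.

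## 4 Some lemmas

The first lemma is the basis of the upper bounds.

**Lemma 4.1** *For $G\in\mathcal H$, $N\ge0$ and $t\in\mathbb R$,*

$$e^{2V_N(z_t)}|G(z_t)|^2\le\int p_r(t-y)|G(-b+iy)|^2dy+N\int|G|^2J\,d\omega_{N,t}.$$

*Proof* By approximating $G$ with $G(\cdot+\delta)$, we may assume that it is bounded and holomorphic near $\overline\Pi$. Subharmonicity of $\ln|G|$ and Lemma 2.2(i) give

$$\ln\big(e^{2V_N(z_t)}|G(z_t)|^2\big)\le E_{z_t}\ln\big(e^{2W_N(B_\tau)}|G(B_\tau)|^2\big).$$

Apply Jensen's inequality. On the contact set, $e^{2W_N}=NJ$. On $\partial\Pi$, we have $W_N=0$ and the law of $B_\tau$ is dominated by the Poisson kernel. □

For the rest of this section, $\ln Z$ has a density $f_{\ln Z}$. Put

$$h_g(y)=\int_0^1f_{\ln Z}(y-\ln x)g(x)\,dx,\qquad q=h_1,\qquad\mathcal I(G)=\int_{q>0}\frac{|h_g|^2}{q}.$$

Thus $h_f$ is the density of $\ln S$, and $|h_g|\le\|G\|q$. We say that a nonnegative continuous superharmonic function $V$ on $\Pi$ *masks* $N$ if

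$$N\,\mathcal I(G)\le\int_\Pi|G|^2e^{2V}dA+\|G\|^2\qquad\text{for all }G\in\mathcal H.$$

**Lemma 4.2** *Let $V\ge0$ be continuous and superharmonic on $\Pi$.*

(i) *Suppose that $f_{\ln Z}$ is log-concave, $n\ge3$, $N\le n$ and $V\ge W_{N\Theta_n}$. Then $V$ masks $c_0N$, where $c_0\in(0,1]$ is absolute.*

(ii) *Suppose that $Z$ is a product of $\nu$ uniform variables, and put $J_1=J/(1+2a)^2$ on $\{a>-\frac12\}$. Then*

$$\mathcal I(G)=\frac\nu\pi\int_{a>-1/2}|G|^2J_1\,dA.\tag{7}$$

*In particular, $V$ masks $N$ if $V\ge\frac12\ln(\nu NJ_1)$ on this half-plane.*

*Proof* For $a>-\frac12$ with $2a\in I$, Plancherel's theorem gives

$$\int e^{2ay}|h_g(y)|^2dy=\frac1{2\pi}\int\Big|\frac{G\varphi}{P}(a+it)\Big|^2dt.\tag{8}$$

(i) The constants in this part are absolute. The density $q$ is log-concave, with some mean $y_0$ and variance $\varsigma^2=1+\operatorname{Var}\ln Z$. Therefore $q(v)\le C\varsigma^{-1}e^{-c|v-y_0|/\varsigma}$; see [12]. Its moment generating function is $\Phi(\theta)=\varphi(\theta)/(1+\theta)$ on $I\cap(-1,\infty)$ and is infinite elsewhere.

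Let $\Lambda=2\ln n$ and $\mathcal A=\{\varsigma q\ge e^{-\Lambda}\}$. Then $\int_{\mathcal A^c}q\le\int(qe^{-\Lambda}/\varsigma)^{1/2}\le C/n$. So $\mathcal A^c$ contributes at most $C\|G\|^2/n$ to $\mathcal I(G)$.

Let $y$ be an interior point of $\mathcal A$. Then $|y-y_0|\le C\varsigma\Lambda$. By concavity there is $\theta_y$ such that $q(v)e^{\theta_y(v-y)}\le q(y)$ for all $v$. For $\theta=(1-1/\Lambda)\theta_y+\theta'/\Lambda$ with $|\theta'|\le c/(2\varsigma)$, it follows that

$$\frac{\Phi(\theta)e^{-\theta y}}{q(y)}\le\int\Big(\frac{q(v)}{q(y)}e^{\theta'(v-y)}\Big)^{1/\Lambda}dv\le C\int e^{-c|v-y_0|/(2\varsigma\Lambda)}dv\le C\varsigma\Lambda .$$

These $\theta$ fill an interval of length $c/(\varsigma\Lambda)$. Hence

$$\frac1{q(y)}\le C\varsigma^2\Lambda^2\int\frac{e^{\theta y}}{\Phi(\theta)}\,d\theta .$$

With (8), this yields $\mathcal I(G)\le C\Theta_n\int|G|^2J\,dA+C\|G\|^2/n$, which proves (i).

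(ii) Here $q(y)=|y|^\nu e^y/\nu!$ for $y<0$. Thus $1/q(y)=\nu\int_{-1}^\infty(1+\theta)^{\nu-1}e^{\theta y}d\theta$, and (7) follows from (8). □

To turn a majorant into a perturbation of $f_0$, we use the following case of the main extension theorem of [11].

**Guan–Zhou theorem.** Let $\phi$ be subharmonic on the unit disc $\mathbb D$, with $\phi(0)>-\infty$. Let $\varpi$ be smooth and positive on $[0,1]$, with $x\varpi(x)$ strictly increasing. Then there is a holomorphic function $h$ on $\mathbb D$ such that $h(0)=1$ and

$$\int_{\mathbb D}\varpi(|w|^2)|h|^2e^{-\phi}\,dA\le\pi e^{-\phi(0)}\int_0^1\varpi(x)\,dx .$$

**Lemma 4.3** *Let $V\ge0$ be continuous and superharmonic on $\Pi$. Let $D\ge1$, $t_0\in\mathbb R$ and $z_*=-b+D+it_0$. There is $H\in\mathcal H$ with $\|H\|^2\le1+1/D$ such that*

$$G(z)=H(z)\,\frac{D^2}{D^2+z+b-it_0}\,\frac z{z+2b}\tag{9}$$

*belongs to $\mathcal H_0$ and satisfies*

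$$\int_\Pi|G|^2e^{2V}dA\le\pi D^4,\qquad|G(z_*)|=\frac{e^{-V(z_*)}}{\sqrt{2D}\,(1+1/D)}\Big|\frac{z_*}{z_*+2b}\Big|.\tag{10}$$

*Proof* Transport $V$ to $\mathbb D$ by $w=(z-z_*)/(D+z+b-it_0)$. Apply the theorem with $\phi=-2V$ and $\varpi(x)=px^{p-1}+1/D$, where $p$ is a positive integer. After rescaling, we obtain $h_p=\sum_lc_{p,l}w^l$ with $h_p(0)=e^{-V(z_*)}$. Since $V\ge0$,

$$\sum_l\frac p{p+l}|c_{p,l}|^2+\frac1{\pi D}\int_{\mathbb D}|h_p|^2e^{2V}dA\le1+\frac1D .$$

As $p\to\infty$, a subsequence converges locally uniformly to some $h$. By Fatou's lemma, the squared Hardy norm of $h$ is at most $1+1/D$, and $\int|h|^2e^{2V}dA\le\pi(D+1)$.

Put $\psi(z)=\sqrt{2D}/(D+z+b-it_0)$, so that $dw/dz=\psi^2$, and let $H=\psi\cdot(h\circ w)$. Then

$$\|H\|^2\le1+1/D,\qquad\int_\Pi|H|^2e^{2V}|\psi|^2dA\le\pi(D+1).$$

The squared modulus of the middle factor in (9) is at most $D^3|\psi|^2/2$, and the last factor has modulus at most $1$. This gives the integral bound. Substitution gives the value at $z_*$. □

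We call $G$ a *packet* with centre $t_0$. If $V$ masks $N>0$, then

$$\mathcal I(G)\le(\pi D^4+2)/N.\tag{11}$$

The function $\widetilde G(z)=\overline{G(\bar z)}$ is the transform of $\bar g$, and it has the form (9) with centre $-t_0$. For functions of the form (9) with centres $t_j$, the Cauchy–Schwarz inequality gives

$$\Big|\sum_jc_jG_j(z)\Big|^2\le\Big(\sum_j|c_j|^2|H_j(z)|^2\Big)\sum_j\frac{D^4}{D^4+(\operatorname{Im}z-t_j)^2}\tag{12}$$

in $\Pi$ and almost everywhere on $\partial\Pi$.

Next comes a version of Assouad's lemma.

**Lemma 4.4** *Let $x_0,\eta\in(0,1)$. Let $g_j$ be finitely many real functions with $G_j\in\mathcal H_0$, and let $A_j\subset\mathbb R$ be disjoint Borel sets. Suppose that, for all signs $\xi_j=\pm1$ and all $j$,*

$$\Big\|\sum\xi_jG_j\Big\|^2\le\Delta,\qquad\Big\|\sum\xi_jg_j\Big\|_\infty\le\frac{f_0(x_0)}2,\qquad n\,\mathcal I(G_j)\le\frac{\eta^2f_0(x_0)}4 .$$

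*Then*

$$R_n\ge\frac{(1-\eta)x_0^{2r}}{2\pi}\sum_j\int_{A_j}m(t)^2|G_j(z_t)|^2dt .$$

*Proof* The function $g_j^\circ(x)=x_0^{s-1/2}g_j(x/x_0)$ is supported in $[0,x_0]$ and has transform $x_0^{z+b}G_j$. Therefore $f_\xi=f_0+\sum\xi_jg_j^\circ$ belongs to $\Sigma$, and $f_\xi\ge f_0(x_0)/2$ on $[0,x_0]$. Also,

$$h_{g_j^\circ}(y)=x_0^bh_{g_j}(y-\ln x_0),\qquad h_{f_\xi}(y)\ge\tfrac12x_0f_0(x_0)\,q(y-\ln x_0).$$

Consider two sign vectors that differ only at $j$. Bounding the Kullback–Leibler divergence of one observation by the $\chi^2$-divergence, we see that their sample laws have divergence at most $8n\mathcal I(G_j)/f_0(x_0)\le2\eta^2$. By Pinsker's inequality, their total variation distance is at most $\eta$.

Write the loss as an integral over $t$ by the Mellin–Plancherel formula. By Lemma 2.1, flipping $\xi_j$ changes the target at frequency $t$ by $2v$, where $|v|=x_0^rm(t)|G_j(z_t)|$. Since $\frac12(|u-v|^2+|u+v|^2)\ge|v|^2$, the mean squared error at $t$, averaged over the two sign vectors, is at least $(1-\eta)|v|^2$. Average over the other signs, integrate over $A_j$, and sum over $j$. □

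The last two lemmas give lower bounds for the order and for the exact constant.

**Lemma 4.5** *For finitely many integers $j$, let $V^j$ mask $N_j>0$ and be harmonic on the strip $|a+k+\frac12|<\frac12$. If $\sum N_j\le n$, then*

$$R_n\ge c\sum_j\frac{N_j}n\int_j^{j+1}m(t)^2e^{-2V^j(z_t)}dt .$$

*Proof* On the strip, write $V^j=\operatorname{Re}\Xi$ with $\Xi$ holomorphic. Let $G$ be a packet for $V^j$ with $D=r$ and centre $t_0$. By (10), $Ge^\Xi$ has $L^2$ norm at most $C$ on the strip, and modulus at least $c$ at $z_{t_0}$. Cauchy's estimate bounds its derivative on the central line by $C$. Hence $|G(z_t)|\ge ce^{-V^j(z_t)}$ for $|t-t_0|\le c$.

Divide $[j,j+1]$ into boundedly many intervals of at most this length, and choose the one that contributes most to the integral. This gives a packet $G_j$ with centre in $[j,j+1]$ and

$$\int_j^{j+1}m^2|G_j(z_t)|^2dt\ge c\int_j^{j+1}m^2e^{-2V^j(z_t)}dt .$$

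After multiplying $G_j$ by $1$ or $-i$, the transform of $\operatorname{Re}g_j$ retains at least a quarter of the left side.

Apply Lemma 4.4 to the functions $(c_1N_j/n)^{1/2}\operatorname{Re}g_j$, with $A_j=[j,j+1)$ and $x_0=\eta=\frac12$. Taking real parts increases neither the norm nor $\mathcal I$. By (11), (12) and $\|g\|_\infty\le\|G\|$, the hypotheses hold for a small $c_1=c_1(s,M)$. □

**Lemma 4.6** *The noise may depend on $n$. Let $V^{(n)}$ mask $N_n$, and let $T_n\to\infty$ with $N_nT_n/n\to\infty$. Suppose that, for some $u\in[0,\infty)$,*

$$V^{(n)}(z+it_n)\to u\,d(z)\qquad\text{for every }z\in\Pi\text{ and every sequence }t_n\sim T_n .$$

*Then $\liminf T_n^{2r}R_n\ge\Delta e^{-2ru}$.*

*Proof* Put $\lambda_n=\min\{T_n,N_nT_n/n\}$, $p=\lceil T_n\lambda_n^{-1/2}\rceil$ and $\ell=\lambda_n^{1/4}$. Then $\ell\to\infty$, $p\ell=o(T_n)$ and $pN_n/n\to\infty$. Fix $D>r$, and take packets $G_j$ for $V^{(n)}$ with centres $t_j=T_n+j\ell$, $1\le j\le p$. We claim that

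$$\liminf_n\min_j\frac1{2\pi}\int_{|t-t_j|<\ell/2}|G_j(z_t)|^2dt\ge Q_D:=e^{-2ru}\frac{1-r/D}{(1+1/D)^2}.\tag{13}$$

Take any subsequence of $n$ and any indices $j=j(n)$. Along a further subsequence, $G_j(\cdot+it_j)$ converges locally uniformly to some $G_\infty$. By (10) and Fatou's lemma, $\Xi(z)=e^{u(z+b)}G_\infty(z)$ is square integrable over $\Pi$, and

$$|\Xi(-b+D)|^2=\frac1{2D(1+1/D)^2}.$$

By the sub-mean value inequality, $\Xi$ belongs to the Hardy space of $\{d>r\}$. The point evaluation bound in that space gives

$$\frac1{2\pi}\int|\Xi(z_t)|^2dt\ge2(D-r)|\Xi(-b+D)|^2.$$

A second use of Fatou's lemma proves (13).

We apply Lemma 4.4 to

$$G_j^\sharp=\Big(\frac{\Delta}{2p(1+2/D)}\Big)^{1/2}(G_j+\widetilde G_j),\qquad A_j=\big\{t:\big||t|-t_j\big|<\ell/2\big\},$$

with $x_0$ and $\eta$ fixed. Its three hypotheses hold for large $n$.

First, the centres $\pm t_j$ are $\ell$-separated, so the last sum in (12) is at most $1+o(1)$. Hence $\|\sum\xi_jG_j^\sharp\|^2\le\Delta$.

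Second, at a fixed $z$ that sum is $O(p/T_n^2)=o(1)$. So $\sum\xi_jG_j^\sharp\to0$ weakly for every choice of signs. The embedding $W_2^s(0,1)\subset C[0,1]$ is compact, and therefore $\max_\xi\|\sum\xi_jg_j^\sharp\|_\infty\to0$.

Third, (11) gives $n\mathcal I(G_j^\sharp)=O(n/(pN_n))\to0$.

Finally, (9) gives $\int_{t>0}|\widetilde G_j(z_t)|^2dt=O(T_n^{-2})$. The function $|G_j^\sharp(z_t)|$ is even in $t$, and $m(t)\sim T_n^{-r}$ on $A_j$. So (13) yields

$$\liminf T_n^{2r}R_n\ge(1-\eta)x_0^{2r}\,\frac{\Delta Q_D}{1+2/D}.$$

Let $\eta\to0$, $x_0\to1$ and $D\to\infty$. □

## 5 Proofs of results

### 5.1 Proof of the upper bound

*Proof of Theorem 3.1* For $t\in[j,j+1)$, take $N=N_j$ in Lemma 4.1. Multiply by $\rho(t)/2\pi$ and integrate over $t$. By Lemma 2.1,

$$\|g^{(k)}\|_2^2\le\mathcal Q(G):=\gamma\|G\|^2+\int|G|^2J\,d\omega\qquad(G\in\mathcal H).$$

Let $f=f_0+g\in\Sigma$. The objective in (6), evaluated at $G$, equals its minimum plus $\mathcal Q(G-\widehat G)$. Therefore

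$$\|\widehat f^{(k)}-f^{(k)}\|_2^2\le\mathcal Q(G-\widehat G)\le\gamma\Delta+\int|F-\widehat F|^2J\,d\omega .$$

Taking expectations and using (5) proves the first assertion. The second follows because $\gamma\le C\sup_j\int_j^{j+1}\rho$. □

We record a consequence:

$$\sup_t\rho_N(t)\le\delta\le1\quad\Longrightarrow\quad R_n\le\delta\Big(\Delta+\frac{MN}n\,\delta^{-1/(2r)}\Big).\tag{14}$$

To see it, let $T=\lceil\delta^{-1/(2r)}\rceil$. Take $N_j=N$ for $-T\le j<T$ and $N_j=0$ otherwise. Then $\rho\le\delta$ everywhere, so $\gamma\le\delta$.

### 5.2 Proof of the lower bound

*Proof of Theorem 3.2* Let $0<\delta<\varepsilon(n\Theta_n)$. Only finitely many $j$ satisfy $\int_j^{j+1}m^2>\delta$. For these, put

$$N_j^*=\sup\Big\{N:\int_j^{j+1}\rho_N>\delta\Big\}.$$

If $\sum N_j^*\le n\Theta_n$, continuity in $N$ would give $\varepsilon(n\Theta_n)\le\delta$. Hence there are $N_j\ge0$ with $\sum N_j=n$ and $N_j\Theta_n<N_j^*$.

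By Lemma 4.2(i), $V_{N_j\Theta_n}$ masks $c_0N_j$. It is harmonic on $\{-b<a<-\frac12\}$, which contains the strip of Lemma 4.5 because $k\ge1$. That lemma gives $R_n\ge c\delta$. The upper bound is Theorem 3.1. □

### 5.3 Proofs of the explicit formulas

Within each asymptotic case below, constants may depend on the parameters that are fixed in that case.

*Proof of Theorem 3.3* Take $N=n/\kappa_n$. For large $n$ we have $\varrho_n\ge s\ge r$, so (2) gives

$$V_N(z_t)\ge(1-o(1))\frac{r\kappa_n}{(|t|+2\varrho_n)^2}.$$

Choose $A_n\to\infty$ with $A_n^2\varrho_n^2\ln\kappa_n=o(\kappa_n)$. For $|t|\le A_n\varrho_n$, we get $\rho_N(t)=o(\kappa_n^{-r})$ uniformly. For the other $t$,

$$\rho_N(t)\le|t|^{-2r}e^{-(2-o(1))r\kappa_n/t^2}\le(1+o(1))(2e\kappa_n)^{-r}.$$

Since $N\sqrt{\kappa_n}/n\to0$, (14) gives the upper bound.

Conversely, $V_{n\Theta_n}$ masks $c_0n$. By (2), it satisfies the hypothesis of Lemma 4.6 with $T_n=\sqrt{2\kappa_n}$ and $u=\frac12$. □

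*Proof of Theorem 3.4* Put $\beta=\nu+s$ and $w=z/(1+z)$. On $\{a>-\frac12\}$ we have $1-|w|^2=(1+2a)/|1+z|^2$ and

$$J(z)=\frac{(1+2a)^{\nu+1}}{|1+z|^{2\nu}|P(z)|^2},\qquad|1+z|^s\le|P(z)|\le|z+s|^s.\tag{15}$$

Every sequence of pairs $(n,\nu)$ has a subsequence in one of the five cases below. For the uniform assertion, it therefore suffices to show that $K^rR_n$ stays bounded above and away from zero in each case.

**Case 1: $K$ is bounded.** The estimator $f_0$ gives $R_n\le m(0)^2\Delta$. Boundedness of $K$ implies $n\le C\nu^p$ for some fixed integer $p\ge1$. For $G(z)=z^p/(z+2b)^{p+1}$, (7) and the change of variable $z\mapsto w$ give

$$\mathcal I(G)\le C\nu\int_{\mathbb D}|w|^{2p}(1-|w|^2)^{\nu-1}dA=C\pi\binom{\nu+p}p^{-1}\le\frac{C'}n .$$

Lemma 4.4, applied to a small fixed multiple of $G$, gives $R_n\ge c$.

**Case 2: $\nu$ is fixed and $n\to\infty$.** Put $T=n^{1/(2\beta+1)}$, so that $K=\nu T^2$. Also put $T_\pm=T\nu^{\pm1/(2\beta)}$.

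For the upper bound take $N=n/(\nu T)=T_-^{2\beta}$. By (15), $W_N(iy)\ge\beta\ln(T_-/|s+iy|)$. Use (3) with $A=0$ and the inequality $|s+it+iY_0|\le(1+|t|)(s+|Y_0|)$. This gives

$$V_N(z_t)\ge\frac{r\beta}b\ln\frac{T_-}{C_1(1+|t|)},\tag{16}$$

where $C_1$ depends only on $s$. As $\beta\ge b$ and $V_N\ge0$, we obtain $\sup\rho_N\le CT^{-2r}$. Then (14) gives $R_n\le CT^{-2r}$.

For the lower bound take $N'=n/T$. By (15), $J_1\le(2d/|1+z|^2)^\beta$. Since $\ln x\le x/e$,

$$\tfrac12\ln(\nu N'J_1)\le\frac{\beta T_+^2}e\,\frac{d(z)}{|1+z|^2}\qquad(a>-\tfrac12).\tag{17}$$

On this half-plane $|z+b|\le2b|1+z|$. So the positive harmonic function $V=CT^2d(z)/|z+b|^2$ masks $N'$, by Lemma 4.2(ii). It satisfies $V(z_t)\le C$ for $t\ge T$. Lemma 4.5, with $N_j=N'/2$ for the integers $j\in[T,2T)$, gives $R_n\ge cT^{-2r}$.

**Case 3: $\nu\to\infty$ and $\nu=o(\ln n)$.** Keep the notation of Case 2. Now $T_\pm\sim T\to\infty$, and (16) and (17) remain valid.

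If $1+|t|\le T_-/(eC_1)$, then (16) gives $\rho_N(t)\le CT^{-2r}e^{-2r\beta/b}=o(K^{-r})$.

For the other $t$, consider the disc $\{|z-\varrho|\le\varrho\}$ with $\varrho=T_-^2/e-s^2$. On it, $|z+s|^2\le(1+2a)(\varrho+s^2)$. Hence (15) gives

$$W_N\ge\tfrac12\beta-\tfrac s2\ln(1+2a)\ge\tfrac12(\beta-s\ln\nu)-s\,d(z)/\nu .$$

The disc equals $\{L(\cdot,w_0)\ge\ell\}$, where $w_0$ is real, $d(w_0)=\sqrt{b^2+2b\varrho}$ and $\cosh\ell=1+b/\varrho$. In particular, $d(w_0)/\ell\ge\varrho$. Apply the minimum principle to $V_N+sd/\nu$ outside the disc, and use (1):

$$V_N(z_t)+\frac{sr}\nu\ge\frac{\beta-s\ln\nu}{2\ell}L(z_t,w_0)\ge(1-o(1))\frac{rK/e}{t^2+CT^2}.$$

Write $t^2=Ky$, so that $y\ge c/\nu$. Then

$$K^r\rho_N(t)\le(1+o(1))\Big[\frac1y\exp\Big(-\frac{2/e-o(1)}{y+C/\nu}\Big)\Big]^r.$$

The right side tends to zero uniformly for $c/\nu\le y\le\nu^{-1/2}$. For $y>\nu^{-1/2}$ it is at most $2^{-r}+o(1)$. Since $N\sqrt K/n=\nu^{-1/2}\to0$, (14) gives the upper bound in (i).

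For the lower bound, fix $\eta>0$. Let $\kappa=(1+\eta)\beta T_+^2/e$ and $V=\kappa d(z)/|z+b|^2$. By (17), $V\ge\frac12\ln(\nu N'J_1)$ when $|z|$ exceeds a constant depending on $\eta$. On the remaining bounded part of $\{a>-\frac12\}$, we have $J_1\le4^{s+1}$, and so for large $n$

$$\tfrac12\ln(\nu N'J_1)\le\beta\ln T_++C\le c\beta T_+^2\le V.$$

Thus $V$ masks $N'$. As $N'\sqrt\kappa/n\to\infty$, Lemma 4.6 applies with $T_n=\sqrt{2\kappa}$ and $u=\frac12$. Since $2e\kappa\sim2(1+\eta)K$, letting $\eta\to0$ proves (i).

**Case 4: $\nu/\ln n\to\alpha\in(0,\infty)$ and $n\to\infty$.** Let $\ln N\sim\ln n$. By (15), the functions $W_N/\ln n$ are supported in a fixed compact subset of $\{a>-\frac12\}$ and converge uniformly to $W^{(\alpha)}$. Monotonicity and subadditivity give $\operatorname{cap}(W_N)\sim\operatorname{cap}(W^{(\alpha)})\ln n$, and this constant is positive. Theorem 3.3 proves (ii).

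**Case 5: $\nu/\ln n\to\infty$ and $\ln\nu=o(\ln n)$.** Here $\ln U_1$ may have any fixed log-concave density. Put $\varphi_1(z)=EU_1^z$ and $Q(z)=\ln\varphi_1(2a)-2\ln|\varphi_1(z)|$, so that $J=(1+2a)|P|^{-2}e^{-\nu Q}$.

Near zero, $Q(z)=|z|^2\operatorname{Var}\ln U_1+O(|z|^3)$. Outside any neighbourhood of zero, $Q$ is bounded away from zero. For $|a|\ge\delta$, this holds because $Q(z)\ge Q(a)$, and $Q(a)$ increases as $a$ moves away from $0$. For $|a|\le\delta$ with $\delta$ small, the exponentially tilted densities of $\ln U_1$ form a compact subset of $L^1$. Their characteristic functions are therefore uniformly bounded away from modulus one on $|t|\ge\delta$.

Let $\ln N\sim\ln n$ and $\varrho=\sqrt{\ln n/\nu}\to0$. Then $W_N\le(\frac12+o(1))\ln n$, and $W_N$ vanishes outside $\{|z|\le C\varrho\}$. For fixed small $\eta$, we have $W_N\ge(\frac12-C\eta^2-o(1))\ln n$ on $\{|z|\le\eta\varrho\}$. On both boundary circles $L(z,0)\sim\ln(1/\varrho)$, while $xL(x,0)\to2b$ as $x\to\infty$. Compare $V_N$ with multiples of $L(\cdot,0)$ and let $\eta\to0$. This gives

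$$\operatorname{cap}(W_N)\sim\frac{b\ln n}{\ln(1/\varrho)}\sim(2s+1)K.$$

Since $K\to\infty$ and both $K$ and $\Theta_n$ are $n^{o(1)}$, Theorem 3.3 proves (iii). □

*Proof of Theorem 3.5* For $\operatorname{Re}z>0$, let $\vartheta_y(z)=\arg(z+iy)-\arg(z-iy)$. This is the angle subtended at $z$ by the segment $[-iy,iy]$. It is positive and harmonic, and it exceeds $\pi/2$ exactly when $|z|<y$.

(i) The function $\vartheta_1(z+b)/\pi$ majorizes every obstacle in the definition of $c_*$, so $c_*\le2/\pi$. By (2), $c_*>0$.

Here $J=(1+2a)|P|^{-2}e^{-\varsigma^2|z|^2}$. Let $\ln N\sim\ln n$ and $\varrho=\sqrt{\ln n}/\varsigma$. The functions $\zeta\mapsto W_N(\varrho\zeta-b)/\ln n$ converge to $\frac12(1-|\zeta|^2)_+$ locally uniformly on $\{\operatorname{Re}\zeta>0\}$. For each $\eta>0$, they are eventually at most $\frac12((1+\eta)^2-|\zeta|^2)_+$.

Capacity scales linearly under dilation about $-b$. The convergence therefore gives $\liminf\operatorname{cap}(W_N)/(\varrho\ln n)\ge c_*$, and the upper estimate bounds the upper limit by $(1+\eta)^3c_*$. Thus Theorem 3.3 applies with $\kappa_n=c_*(\ln n)^{3/2}/\varsigma$ and $\varrho_n=2\varrho$.

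(ii) and (iii). For $\mu>0$ and $a>0$, define

$$v_\mu(z)=\int_0^\mu\vartheta_y(z)\,dy=\mu\vartheta_\mu(z)-\operatorname{Re}\big(z\ln(1+\mu^2/z^2)\big).$$

The second equality follows by differentiating in $\mu$. The function $v_\mu$ is positive and harmonic, it vanishes at infinity, and

$$v_\mu(it)=\pi(\mu-|t|)_+,\qquad\partial_av_\mu=-\ln|1+\mu^2/z^2|.\tag{18}$$

Consequently, if $\mu\to\infty$ and $|t|/\mu\to y>1$, then for fixed $A>0$

$$v_\mu(A+it)\to A\,u(y),\qquad u(y)=-\ln(1-y^{-2}).\tag{19}$$

The maximum of $e^{-u(y)}/y$ is $2/(3\sqrt3)$, attained at $y=\sqrt3$.

Let $\Psi(z)=a\ln(2a)-\operatorname{Re}(z\ln z)$. The function $\mu\mapsto v_\mu(z)-\pi\mu/2$ is minimal at $\mu=|z|$, where $1+\mu^2/z^2=2a/z$. Hence

$$v_\mu(z)\ge\tfrac\pi2\mu-\Psi(z),\qquad\text{with equality for }|z|=\mu.\tag{20}$$

In particular, $\Psi(z)=\int_0^{|z|}(\frac\pi2-\vartheta_y(z))\,dy\ge c|z|$.

For gamma noise, $\varphi(z)$ is proportional to $\lambda^z\Gamma(\alpha+z)$ for some $\lambda,\alpha>0$. With errors $O(\ln(2+|z|))$, Stirling's formula gives

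$$\tfrac12\ln J(z)\le-\Psi(z+b)\ \text{ on }\Pi,\qquad\tfrac12\ln J(z)=-\Psi(z)\ \text{ for }a\ge0.\tag{21}$$

For squared Student noise, $\varphi(z)$ is proportional to $\lambda^z\Gamma(\frac12+z)\Gamma(\alpha-z)$. Then $J$ is supported in a vertical strip and, with the same errors,

$$\tfrac12\ln J(a+it)\le-\pi|t|,\qquad\tfrac12\ln J(it)=-\pi|t|.\tag{22}$$

Put $\mu_n=\ln n/\pi$ in the first case and $\mu_n=\ln n/(2\pi)$ in the second. If $\ln N\sim\ln n$, then $W_N$ is supported in $\{|z|\le C\ln n\}$, where the errors are $O(\ln\ln n)$. Fix $\eta\in(0,1)$.

*Lower bound.* Let $\mu=(1+\eta)\mu_n$. For large $n$ we have $v_\mu(z+b)\ge W_{n\Theta_n}(z)$. For gamma noise this follows from (20) and (21). For Student noise it follows from (22), because (18) gives $v_\mu(z+b)\ge\pi(\mu-|\operatorname{Im}z|)-O(\ln\mu)$ on the strip. So $v_\mu(\cdot+b)$ masks $c_0n$. By (19), Lemma 4.6 applies with $T_n=\sqrt3\,\mu$ and $u=\ln\frac32$. It gives

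$$\liminf\mu^{2r}R_n\ge\Delta\Big(\frac2{3\sqrt3}\Big)^{2r}.$$

*Upper bound.* Let $\mu=(1-\eta)\mu_n$ and $N=n/\ln^2n$, with $n$ large. For gamma noise, (20) and (21) give $W_N\ge v_\mu$ on the semicircle $\{a\ge0,\ |z|=\mu\}$. For Student noise, (18) and (22) give $W_N\ge v_\mu$ on the imaginary axis. In both cases the minimum principle yields

$$V_N\ge v_\mu\qquad\text{on }\{a\ge0,\ |z|\ge\mu\}.\tag{23}$$

Also, $W_N(it)\ge c\eta\ln n$ for $|t|\le(1-\eta/2)\mu_n+1$. By (3) with $A=0$, it follows that $\rho_N(t)\le Cn^{-c\eta}$ for $|t|\le(1-\eta/2)\mu_n$.

Let $t_n$ be a sequence outside this range, and pass to a subsequence with $|t_n|/\mu\to y\in(1,\infty]$. If $y=\infty$, then $\mu^{2r}\rho_N(t_n)\to0$. Otherwise (3), (19), (23) and Fatou's lemma give

$$\liminf V_N(z_{t_n})\ge\frac{rA}{A+b}\,u(y)\qquad\text{for every }A>0.$$

Letting $A\to\infty$, we conclude that

$$\limsup\mu^{2r}\sup_t\rho_N(t)\le\sup_{y>1}\Big(\frac{e^{-u(y)}}y\Big)^{2r}=\Big(\frac2{3\sqrt3}\Big)^{2r}.$$

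Since $N\mu/n\to0$, (14) gives the corresponding bound for $R_n$. Letting $\eta\to0$ in both bounds proves (ii) and (iii). □
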